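# Linear convergence of extrapolated visco-penalization for semialgebraic monotone operators

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, extrapolation, linear convergence, monotone operator, semialgebraic set, splitting, viscosity, Yosida approximation.

## Abstract

The visco-penalization curve of Combettes and Hirstoaga selects a particular zero of a sum of maximal monotone operators. For semialgebraic operators in a Euclidean space and a strongly monotone, everywhere defined viscosity operator, we show that this zero can be computed at a linear rate, with no error bound or nondegeneracy assumption. The method is the resolvent iteration attached to the curve, run with slowly decreasing parameters and followed by one explicit signed average of the iterates. It has one integer parameter, and the rate is linear whenever this parameter is a multiple of a problem-dependent integer. For any prescribed $\psi(t)=o(t)$, letting the parameter grow yields a single method with error $O(e^{-\psi(t)})$ after $t$ iterations on all such problems. The sum is assumed to be maximal monotone and to have a zero. Maximality can be dropped if any zero is acceptable, and also in convex minimization, so that every semidefinite program with an optimal solution is covered. The constants are very large. No scheme with fixed coefficients converges superlinearly on this class, and none has any rate if semialgebraicity is omitted.

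## 1 Problem statement

Let $A_1,\dots,A_m$ and $B$ be maximal monotone operators on $\mathcal H=\mathbb R^n$, and set $S=A_1+\cdots+A_m+B$ and $Z=\operatorname{zer}S$. Given a viscosity operator $V$, we consider the selection problem

$$\text{find}\quad x_0\in Z\quad\text{such that}\quad 0\in N_Zx_0+Vx_0. \tag{1.1}$$

For instance, $V=\mathrm{Id}$ selects the zero of least norm. Our hypotheses are the following.

**Assumption 1.1**

(i) $A_1,\dots,A_m$, $B$, and $V$ are maximal monotone and their graphs are semialgebraic.

(ii) $V$ is $\gamma$-strongly monotone for some $\gamma>0$, has domain $\mathcal H$, and is therefore bounded on bounded sets.

Combettes and Hirstoaga [9] approach (1.1) through the points $x_{\varepsilon,\phi}$ defined by

$$0\in\sum_{i=1}^m{}^{\phi}A_ix_{\varepsilon,\phi}+Bx_{\varepsilon,\phi}+\varepsilon Vx_{\varepsilon,\phi}. \tag{1.2}$$

They treat the cases $m=1$ and $B=0$ in Hilbert space and prove, under qualification conditions, that $x_{\varepsilon,\phi}\to x_0$ when $\varepsilon\downarrow0$ and $\phi/\varepsilon\to0$. Their motivation is the analysis of the dynamical systems that follow such curves. The discrete system attached to (1.2) is

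$$z_{k+1}=\Phi(\varepsilon_k,\phi_k,z_k),\quad\text{where}\quad\Phi(\varepsilon,\phi,x)=J_{\frac{\phi}{m}(B+\varepsilon V)}\Big(\frac1m\sum_{i=1}^mJ_{\phi A_i}x\Big). \tag{1.3}$$

It activates the operators separately when $B=0$ or $V=\mathrm{Id}$. We ask how fast $x_0$ can be obtained from it.

Linear rates for splitting methods are normally derived from a linear error bound. Semialgebraic problems satisfy only Hölder error bounds in general, and for these Borwein, Li, and Tam [6] obtain rates of the form $k^{-\rho}$. Such rates do occur: the proximal point method for $|x|^p$, with $p>2$, converges like $k^{-1/(p-2)}$ [3]. The guarantees for the accelerated fixed point methods of [7, 17] are also powers of $k$. Davis, Drusvyatskiy, and Jiang [10] obtain a local, nearly linear rate for smooth minimization with quartic growth by means of adaptive steps. Cutting plane methods converge geometrically in finite dimension, but they adapt to the data and maintain a localization set. We are concerned with schemes made only of resolvents and linear combinations whose coefficients are fixed in advance.

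Our scheme depends on integers $L\ge2$ and $N\ge L^3$. Set

$$Q=L^3,\qquad K=Q^{2Q}N,\qquad\varepsilon_k=\Big(\frac Nk\Big)^{1/L^2},\qquad\phi_k=\Big(\frac Nk\Big)^{1/L}. \tag{1.4}$$

Starting from an arbitrary point $z_K=z$, run (1.3) for $K\le k<3K$ and return

$$\bar z_{L,N}=\sum_{i=0}^N\omega_iz_{k_i},\quad\text{where}\quad k_i=Q^{2Q}(2N+i),\quad\omega_i=\prod_{\substack{0\le j\le N\\ j\ne i}}\bigg(1-\Big(\frac{2N+j}{2N+i}\Big)^{1/Q}\bigg)^{-1}. \tag{1.5}$$

The number of stored vectors is independent of $m$ and $N$. Theorem 4.1 states that, if $S$ is maximal monotone and $Z\neq\varnothing$, there is an integer $L_0$ such that, for every multiple $L$ of $L_0$,

$$(\forall N\ge L^3)(\forall z\in\mathcal H)\quad\|\bar z_{L,N}-x_0\|\le(1+\|z\|)L^{-N}. \tag{1.6}$$

For fixed $L$ the work is proportional to $N$, so this is linear convergence, in distance, to the selected solution. For sums of convex functions, the existence of a minimizer suffices. We know of no earlier scheme with fixed coefficients that converges faster than every power of the number of iterations on all these problems.

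The integer $L_0$ depends on the problem and is not estimated here. Corollary 3.2 dispenses with it at the price of an arbitrarily slowly growing factor in the work. In view of the factor $Q^{2Q}$, the result concerns the attainable order of convergence, and no practical efficiency is claimed.

Formula (1.5) is a Richardson extrapolation. Extrapolating penalty and regularization curves is classical; see [12] and [1]. Fractional powers of the parameter are used in the endgames of numerical algebraic geometry [15] and in the study of central paths [2]. However, if $N$ points of the curve (1.2) are computed separately to $N$ digits by iterating $\Phi$, the cost is of order $N^2$. We extrapolate a single orbit instead, and this orbit lags behind the curve by much more than the required accuracy. The main task is to show that, although $\Phi$ is not smooth, the orbit is exponentially close to an analytic function of $k^{-1/Q}$ whose value at $0$ is $x_0$. For this we borrow from Bewley and Kohlberg [4] the idea of solving a fixed point equation in a real closed field of series. The bound on the resulting divergent series is of Maillet–Malgrange type [14], and its truncation at a growing order is in the spirit of Neishtadt [16].

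Section 2 contains the algebraic tools. Section 3 proves (1.6) for general semialgebraic families of contractions. Section 4 treats monotone operators and convex programs, and Section 5 gives lower bounds.

### 1.1 Notation

The scalar product of $\mathcal H$ is $\langle\cdot\mid\cdot\rangle$. For an operator $M$, we write $\operatorname{gr}M$ for its graph, $\operatorname{zer}M=M^{-1}0$, $J_M=(\mathrm{Id}+M)^{-1}$, and ${}^{\phi}M=(\mathrm{Id}-J_{\phi M})/\phi$. The projector and the normal cone operator of a closed convex set $C$ are $P_C$ and $N_C$. The class of proper lower semicontinuous convex functions is $\Gamma_0(\mathcal H)$. The Moreau envelope ${}^{\phi}f$ of $f\in\Gamma_0(\mathcal H)$ has gradient ${}^{\phi}(\partial f)$ and increases to $f$ as $\phi\downarrow0$.

A set is semialgebraic if it is a finite union of sets $\{P_0=0,P_1>0,\dots,P_d>0\}$, where the $P_i$ are polynomials. A map is semialgebraic if its graph is. By the Tarski–Seidenberg principle, first-order definitions preserve semialgebraicity, and true first-order statements remain true over every real closed extension field [5]. We also use two classical theorems.

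- **Łojasiewicz inequality** [5, Proposition 2.6.2 and Theorem 2.6.6]. Let $f$ and $g$ be continuous semialgebraic functions on a closed semialgebraic set $\Omega$, and suppose that $g$ vanishes wherever $f$ does. Then $|g(u)|^b\le C(1+\|u\|)^{b'}|f(u)|$ on $\Omega$ for some positive constants $b$, $b'$, and $C$.
- **Abhyankar–Jung theorem** [18]. Consider a monic polynomial whose coefficients are convergent complex power series in several variables. If its discriminant is a monomial times a unit, then its roots are convergent power series in the $q$th roots of the variables, for some integer $q$.

## 2 Preliminary results

**Lemma 2.1** *In the setting of (1.4)–(1.5), set $\zeta_k=(N/k)^{1/Q}$. Then $\sum_i\omega_iY(\zeta_{k_i})=Y(0)$ for every polynomial $Y$ of degree at most $N$, and $\sum_i|\omega_i|\le(25Q)^N$.*

*Proof.* The $\omega_i$ are the values at $0$ of the Lagrange polynomials with nodes $\zeta_{k_i}$. The derivative of $\rho\mapsto\rho^{1/Q}$ is at least $2/(3Q)$ on $[2/3,3/2]$. Hence $|1-(k_j/k_i)^{1/Q}|\ge2|j-i|/(9QN)$, and

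$$\sum_{i=0}^N|\omega_i|\le\Big(\frac{9QN}2\Big)^N\sum_{i=0}^N\frac1{i!(N-i)!}=\frac{(9QN)^N}{N!}\le(25Q)^N.\qquad\square$$

We next construct a field containing four indeterminates $\alpha,\varepsilon,\phi,\eta$, each smaller than all powers of the preceding one. They will eventually be replaced by $1/L$, $\varepsilon_k$, $\phi_k$, and $1/k$.

A *cusp* is one of the decreasing connected sets

$$U_j=\big\{(\alpha,\varepsilon,\phi)\in\mathbb R^3\mid0<\alpha\le1/j,\ \ 0<\varepsilon\le\alpha^j,\ \ 0<\phi\le\varepsilon^j\big\},\qquad j\ge2.$$

The dominant term of a nonzero polynomial is the one with the least exponent of $\phi$, then of $\varepsilon$, then of $\alpha$. The ratio of the polynomial to this term tends to $1$ uniformly on $U_j$ as $j\to+\infty$. Consequently, every semialgebraic subset of $\mathbb R^3$ either contains a cusp or misses one.

Identify two semialgebraic functions of $(\alpha,\varepsilon,\phi)$ if they agree on a cusp. The resulting *germs* form an ordered field $\mathbb F$. It is real closed, because square roots and least real roots of polynomials of odd degree are semialgebraic. Every germ is of class $C^1$ on some cusp and is algebraic over $\mathbb R(\alpha,\varepsilon,\phi)$. The usual bound on the roots of a polynomial shows that every nonzero germ $c$ satisfies

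$$\phi^{\nu}\le|c|\le\phi^{-\nu}\quad\text{on a cusp, for some }\nu\in\mathbb N. \tag{2.1}$$

Let $\mathbb K$ be the field of formal series $x=\sum_{\lambda\in\mathbb Q}c_\lambda\eta^\lambda$, with $c_\lambda\in\mathbb F$, that have finitely many nonzero terms below any given exponent. The least exponent present is the *order* of $x$, and the sign of $x$ is that of the corresponding coefficient. The order of $0$ is $+\infty$, and that of a vector or matrix is the least order of its entries. A series is *finite* if it has finitely many terms. The field $\mathbb K$ is complete for the metric $\exp(-\operatorname{ord}(x-y))$. Its value group is divisible and its residue field is real closed, so it is real closed [11, Section 4.3].

In (1.4), the passage from $k$ to $k+1$ multiplies $\varepsilon_k$, $\phi_k$, and $1/k$ by the powers $-1/L^2$, $-1/L$, and $-1$ of $1+1/k$. Accordingly, we define a difference operator on $\mathbb K$ term by term:

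$$\Delta(c\eta^\lambda)=\sum_{j\ge1}\bigg[\binom{-\lambda-\partial}{j}c\bigg]\eta^{\lambda+j},\quad\text{where}\quad\partial=\alpha^2\varepsilon\frac{\partial}{\partial\varepsilon}+\alpha\phi\frac{\partial}{\partial\phi}. \tag{2.2}$$

It is additive and raises orders by at least $1$.

**Definition 2.2** For an integer $\ell\ge1$, set

$$s_0=\alpha^{1/\ell},\qquad s_1=\varepsilon^{1/\ell}/\alpha,\qquad s_2=\phi^{1/\ell}/\varepsilon,\qquad s_3=\eta^{1/\ell}/\phi. \tag{2.3}$$

Let $\mathcal R_\ell$ be the set of series $\sum_{j\ge0}c_js_3^j$ in which each germ $c_j$ agrees on a cusp with a convergent real power series in $(s_0,s_1,s_2)$. This is a closed subring of $\mathbb K$, which we also view as a subring of $\mathbb R[[s_0,s_1,s_2,s_3]]$. Its elements that converge near the origin as series in four variables form a ring $\mathcal C_\ell$.

Note that $\alpha,\varepsilon,\phi,\eta$ are monomials in $s=(s_0,\dots,s_3)$. If $\ell$ divides $\ell'$, the variables (2.3) are nonconstant monomials in the corresponding variables $s_i'$, so $\mathcal C_\ell\subset\mathcal C_{\ell'}$. A property is said to hold for *sufficiently divisible* $\ell$ if it holds for all positive multiples of some integer.

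**Lemma 2.3**

(i) *A germ which is bounded on a cusp belongs to $\mathcal C_\ell$ for sufficiently divisible $\ell$. So does a finite series of positive order.*

(ii) *If $x\in\mathbb K$ has positive order and $\eta^bx\in\mathcal C_\ell$ for some $b\in\mathbb N$, then $x\in s_3'\mathcal C_{\ell'}$ for sufficiently divisible $\ell'$.*

*Proof.* (i): Call $\alpha^{\lambda_0}\varepsilon^{\lambda_1}\phi^{\lambda_2}$, with rational exponents, *small* if its last nonzero exponent is positive. Since $\alpha=s_0^\ell$, $\varepsilon=(s_1\alpha)^\ell$, and $\phi=(s_2\varepsilon)^\ell$, a small monomial is a nonconstant monomial in $(s_0,s_1,s_2)$ with exponents in $\mathbb N$, for sufficiently divisible $\ell$. In particular, any given nonzero polynomial in $(\alpha,\varepsilon,\phi)$ becomes a monomial times a unit.

Let $c\ne0$ be a bounded germ. For a suitable nonzero polynomial $p$, the germ $pc$ is a root of a monic polynomial over $\mathbb R[\alpha,\varepsilon,\phi]$ with nonzero discriminant and nonzero constant term. Choose $\ell$ so that these two polynomials and $p$ are monomials times units. By the Abhyankar–Jung theorem, the roots are convergent series in the $s_i^{1/q}$. Each is a monomial times a unit, since their product is.

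On a small enough cusp, the roots are distinct and $pc$ is continuous. By connectedness, $pc$ coincides there with one root. Thus

$$c=\alpha^{\lambda_0}\varepsilon^{\lambda_1}\phi^{\lambda_2}\,h\big(s_0^{1/q},s_1^{1/q},s_2^{1/q}\big),$$

where $h$ converges and $h(0)\ne0$. The coefficients of $h$ are real because $c$ is real. As $c$ is bounded, the monomial in front is small or equal to $1$. The $s_i^{1/q}$ are small as well, and the first assertion follows.

For the second, let $c\in\mathbb F$ and $\lambda>0$. By (2.1), some $c\phi^\nu$ is bounded, and $c\eta^\lambda=(c\phi^\nu)\phi^{\ell\lambda-\nu}s_3^{\ell\lambda}$.

(ii): We have $\eta^bx=s_3^{\ell b+1}x_1$ with $x_1\in\mathcal C_\ell$. Therefore

$$x=\eta^{1/\ell}\phi^{-\ell b-1}x_1=(s_3')^{\ell'/\ell}\phi^{\ell'/\ell-\ell b-1}x_1.\qquad\square$$

The *degree* of a monomial $s^\mu$ is $|\mu|=\mu_1+\mu_2+\mu_3$; the variable $s_0$ is not counted. Given $r\in\,]0,1/2]$ and $N\ge1$, set

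$$\Big\|\sum_\mu a_\mu s^\mu\Big\|_{r,N}=\sum_\mu|a_\mu|\rho^\mu,\quad\text{where}\quad\rho=(r,r,r,rN^{-1/\ell}). \tag{2.4}$$

This norm, which may be infinite, is submultiplicative and nonincreasing in $N$. For vectors we take the maximum over the components.

**Lemma 2.4** *Let $M,\nu\in\mathbb N$ with $\nu\le\ell$, and set $E\xi=\phi^{-\nu}\eta^{-M}\Delta(\eta^M\xi)$. Then $E$ maps $\mathcal R_\ell$ into itself and acts on it term by term according to*

$$Es^\mu=\phi^{-\nu}\big((1+\eta)^{-M-\chi(\mu)}-1\big)s^\mu,\qquad\chi(\mu)=\mu_1\frac{\alpha^2}\ell+\mu_2\Big(\frac\alpha\ell-\alpha^2\Big)+\mu_3\Big(\frac1\ell-\alpha\Big). \tag{2.5}$$

*This formula extends $E$ to an operator on $\mathbb R[[s]]$ which does not lower degrees, and*

$$\|Es^\mu\|_{r,N}\le\big(e^{2r(M+2|\mu|)/N}-1\big)\|s^\mu\|_{r,N}. \tag{2.6}$$

*In particular, $\Delta$ maps $\mathcal C_\ell$ into itself.*

*Proof.* The derivation $\partial$ annihilates $\alpha$, preserves convergent series in $(s_0,s_1,s_2)$, and acts on them term by term. Moreover, $\phi^{-\nu}\eta^j=\phi^{\ell j-\nu}s_3^{\ell j}$ is a monomial for $j\ge1$. Hence (2.2) gives the first assertions.

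This monomial has norm at most $(r/N)^j$, and $\|\chi(\mu)\|_{r,N}\le2|\mu|$. The binomial series then bounds the norm of the factor of $s^\mu$ in (2.5) by $(1-r/N)^{-M-2|\mu|}-1$, which gives (2.6). For the last assertion, take $M=\nu=0$, $N=1$, and $r$ small. $\square$

The next lemma is our substitute for differentiability. It says that every point of the graph of a Lipschitz semialgebraic map solves a well-conditioned polynomial system.

**Lemma 2.5** *Let $\Psi\colon\mathbb K^n\to\mathbb K^n$ be a semialgebraic map defined by polynomials with coefficients in $\mathbb F$, and suppose that it is $\kappa$-Lipschitz for some $\kappa\in\mathbb F$. Let $w\in\operatorname{gr}\Psi$. Then there exist a matrix $\Lambda$ over $\mathbb K$, with entries of absolute value at most $\kappa$, and a polynomial map $H\colon\mathbb K^{2n}\to\mathbb K^n$, whose coefficients are finite series, such that*

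$$H(w)=0\quad\text{and}\quad\operatorname{ord}\big(H'(w)-[-\Lambda\ \ \mathrm{Id}]\big)>0. \tag{2.7}$$

*Proof.* Choose a set $\{P_0=0,P_1>0,\dots,P_d>0\}\subset\operatorname{gr}\Psi$ that contains $w$, where $P_i\in\mathbb F[W_1,\dots,W_{2n}]$. Choose $I\subset\{1,\dots,2n\}$ such that $w_I$ is a transcendence basis of $\mathbb F(w)$ over $\mathbb F$. For $j\notin I$, clear the denominators in the minimal polynomial of $w_j$ over $\mathbb F(w_I)$. This gives $R_j\in\mathbb F[W_I,W_j]$ with $R_j(w)=0$ and $(\partial R_j/\partial W_j)(w)\ne0$. Set $R=(R_j)_{j\notin I}$.

The quotient of $\mathbb F(W_I)[(W_j)_{j\notin I}]$ by the $R_j$ is a tensor product of finite separable extensions of $\mathbb F(W_I)$, hence a finite product of fields. Evaluation at $w$ factors through one of these fields. The corresponding idempotent takes the value $1$ at $w$ and annihilates $P_0$. After clearing denominators, we obtain $h\in\mathbb F[W]$ such that $h(w)\ne0$ and $hP_0$ lies in the ideal of $\mathbb F[W]$ generated by the $R_j$. Thus every zero of $R$ close enough to $w$ belongs to $\operatorname{gr}\Psi$.

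By the implicit function theorem over a real closed field [5, Section 2.9], the zero set of $R$ near $w$ is the graph of a differentiable function of $W_I$. Every $(e,x)\in\ker R'(w)$ is therefore a limit of difference quotients of points of $\operatorname{gr}\Psi$, and so $\|x\|\le\kappa\|e\|$. Hence $\ker R'(w)$ is the graph of a $\kappa$-Lipschitz linear map on a subspace of $\mathbb K^n$. Extend this map by $0$ on the orthogonal complement, and call the result $\Lambda$.

Since $[-\Lambda\ \ \mathrm{Id}]$ vanishes on $\ker R'(w)$, it equals $\Gamma R'(w)$ for some matrix $\Gamma$ over $\mathbb K$. Truncate the entries of $\Gamma$ at a high enough order to obtain $\widetilde\Gamma$, and set $H=\widetilde\Gamma R$. $\square$

## 3 Extrapolation along a slowly varying contraction

**Theorem 3.1** *Let $\Phi\colon\,]0,1]^2\times\mathcal H\to\mathcal H$ be continuous and semialgebraic. Suppose that each $\Phi(\varepsilon,\phi,\cdot)$ has a Lipschitz constant less than $1$, and that its fixed point $x_{\varepsilon,\phi}$ satisfies*

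$$\lim_{\varepsilon\downarrow0}\ \limsup_{\phi\downarrow0}\|x_{\varepsilon,\phi}-x_0\|=0 \tag{3.1}$$

*for some $x_0\in\mathcal H$. Define $\bar z_{L,N}$ by (1.4)–(1.5), where $z_K=z$ and $z_{k+1}=\Phi(\varepsilon_k,\phi_k,z_k)$. Then there exists an integer $L_0\ge2$ such that (1.6) holds for every positive multiple $L$ of $L_0$.*

*Proof.* The letter $C$ denotes constants independent of $L$, $N$, $k$, and $z$. All lower bounds imposed on $L$ will be independent of $N$, $k$, and $z$.

*Step 1: A formal orbit.* The least Lipschitz constant of $\Phi(\varepsilon,\phi,\cdot)$ is a semialgebraic function of $(\varepsilon,\phi)$. By (2.1), there is $\nu\in\mathbb N$ such that, on a cusp,

$$\Phi(\varepsilon,\phi,\cdot)\ \text{ is }\ (1-\phi^\nu)\text{-Lipschitz}. \tag{3.2}$$

For $e\in\mathcal H$, let $\Psi(e)$ be the unique solution $x$ to

$$x+e=\Phi(\varepsilon,\phi,x). \tag{3.3}$$

It is semialgebraic in $(\varepsilon,\phi,e)$ and, on the cusp, $\phi^{-\nu}$-Lipschitz in $e$. Now regard $\varepsilon$ and $\phi$ as elements of $\mathbb F$. By the Tarski–Seidenberg principle, (3.3) defines a $\phi^{-\nu}$-Lipschitz map $\Psi\colon\mathbb K^n\to\mathbb K^n$.

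Since $\phi^{-\nu}$ has order $0$, the map $x\mapsto\Psi(\Delta x)$ raises the order of differences by at least $1$. By completeness it has a unique fixed point $\hat x$. Iterating from $0$ shows that

$$\operatorname{ord}(\hat x-p)\ge1,\quad\text{where }p=\Psi(0)\in\mathbb F^n\text{ is the germ of }x_{\varepsilon,\phi}. \tag{3.4}$$

By (3.1), the set where $\|x_{\varepsilon,\phi}-x_0\|\le1$ meets every cusp. It therefore contains one, and $p$ is bounded.

Set $w=(\Delta\hat x,\hat x)$. There are real polynomials $P_0,\dots,P_d$ in $(\varepsilon,\phi,e,x)$ such that the conditions

$$P_0=0,\quad P_1>0,\quad\dots,\quad P_d>0 \tag{3.5}$$

imply (3.3) and are satisfied in $\mathbb K$ at $(\varepsilon,\phi,w)$. We omit $\varepsilon$ and $\phi$ from their arguments.

*Step 2: An equation for the remainder.* Apply Lemma 2.5 at $w$ with $\kappa=\phi^{-\nu}$. Up to terms of positive order, $\phi^\nu\Lambda$ equals a matrix $D$ of bounded germs. Choose an integer $M\ge2$ such that all Taylor coefficients of $H$ at $w$ have order greater than $-M$, and

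$$\operatorname{ord}P_i(w)<M-1\qquad(1\le i\le d). \tag{3.6}$$

Write $\hat x=y+\eta^M\hat\xi$, where $y$ collects the terms of order at most $M$. Then $y$ is finite and $\operatorname{ord}\hat\xi>0$. Define

$$E\xi=\phi^{-\nu}\eta^{-M}\Delta(\eta^M\xi),\qquad\pi(\xi,\xi')=\big(\Delta y+\eta^M\phi^\nu\xi',\ y+\eta^M\xi\big),$$

$$G(\xi,\xi')=\xi-D\xi'-\eta^{-M}H(\pi(\xi,\xi')).$$

Since $w=\pi(\hat\xi,E\hat\xi)$ and $H(w)=0$, the vector $\hat\xi$ is a fixed point of

$$\mathcal G\colon\xi\mapsto DE\xi+G(\xi,E\xi). \tag{3.7}$$

All coefficients of the polynomial map $G$ have positive order. To see this, expand $\eta^{-M}H\circ\pi$ about $(\hat\xi,E\hat\xi)$. By (2.7), its linear part is $(\xi-\hat\xi)-D(\xi'-E\hat\xi)$, up to coefficients of positive order. Its coefficients of degree $j\ge2$ have order greater than $-M+(j-1)M\ge0$. The claim follows because $\hat\xi$ and $E\hat\xi$ have positive order.

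By (3.4), Lemma 2.3(i), and Lemma 2.4, the entries of $y$, $\Delta y$, and $D$ lie in $\mathcal C_\ell$ for sufficiently divisible $\ell$. By the definition of $G$, so do its coefficients after multiplication by a large power of $\eta$. Lemma 2.3(ii) therefore allows us to fix $\ell\ge\nu$ such that

$$y,\ \Delta y,\ D\ \text{ have entries in }\mathcal C_\ell,\quad\text{and}\quad G\text{ has coefficients in }s_3\mathcal C_\ell. \tag{3.8}$$

On vectors of nonnegative order, $\mathcal G$ raises the order of differences by at least $1/\ell$. It also preserves $\mathcal R_\ell^n$. Thus $\mathcal G^j0\to\hat\xi$, and $\hat\xi\in\mathcal R_\ell^n$.

*Step 3: Truncation.* From now on we work in $\mathbb R[[s]]$. Let $\Pi_N$ delete all monomials of degree greater than $N$. Then $\Pi_N\mathcal G=\Pi_N\mathcal G\Pi_N$. Suppose that $\xi=\Pi_N\xi$ and $\|\xi\|_{r,N}\le1$. For small $r$, (2.6) and (3.8) yield

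$$\|E\xi\|_{r,N}\le e^{2r(M+2)}-1\le1\quad\text{and}\quad\|\mathcal G\xi\|_{r,N}\le C\big(e^{2r(M+2)}-1\big)+Cr,$$

with $C$ independent of $r$. Fix $r$ so that the last expression is at most $1$, and so that $y$ and its termwise difference converge absolutely at $(r,r,r,r)$. This choice does not depend on $N$.

By induction, $\|\Pi_N\mathcal G^j0\|_{r,N}\le1$ for all $j$. For large $j$, this truncation equals $\xi_N=\Pi_N\hat\xi$. Hence

$$\|\xi_N\|_{r,N}\le1\quad\text{and}\quad\|E\xi_N\|_{r,N}\le1. \tag{3.9}$$

Set $X_N=y+\eta^M\xi_N$ and $w_N=(\Delta X_N,X_N)=\pi(\xi_N,E\xi_N)$. Since $\Pi_Nw_N=\Pi_Nw$ and $P_0(w)=0$, we have

$$\|w_N\|_{r,N}\le C,\qquad\|P_0(w_N)\|_{r,N}\le C,\qquad\Pi_NP_0(w_N)=0. \tag{3.10}$$

*Step 4: Passage to one variable.* Let $L\ge2\ell$ be a multiple of $\ell$, and substitute

$$\alpha=1/L,\qquad\varepsilon=\zeta^L,\qquad\phi=\zeta^{L^2},\qquad\eta=\zeta^Q/N.$$

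Then

$$s_0=L^{-1/\ell},\qquad s_1=L\zeta^{L/\ell},\qquad s_2=\zeta^{L^2/\ell-L},\qquad s_3=N^{-1/\ell}\zeta^{L^3/\ell-L^2}. \tag{3.11}$$

The three exponents of $\zeta$ are integers not less than $L/\ell$. If $L$ is large and $0\le\zeta\le1/2$, we obtain, with $\rho$ as in (2.4),

$$s_0\le\rho_0\quad\text{and}\quad s_i\le(2\zeta)^{L/\ell}\rho_i\qquad(i=1,2,3). \tag{3.12}$$

By (3.10), $X_N$ thus becomes a power series

$$X(\zeta)=\sum_{j\ge0}b_j\zeta^j,\quad\text{with}\quad\sum_{j\ge0}\|b_j\|2^{-j}\le C. \tag{3.13}$$

By (3.4), $b_0$ is the value at $(s_0,0,0)$ of the series representing $p$. This series equals $x_{\varepsilon,\phi}$ on a cusp. Keeping $\alpha=1/L$ fixed and letting first $\phi\downarrow0$ and then $\varepsilon\downarrow0$, we deduce from (3.1) that, for large $L$,

$$b_0=x_0. \tag{3.14}$$

*Step 5: The truncated series is almost an orbit.* Let $K\le k\le3K$ and take $\zeta=\zeta_k=(N/k)^{1/Q}\le Q^{-2}$. Then $(\varepsilon,\phi,\eta)=(\varepsilon_k,\phi_k,1/k)$ and $(\alpha,\varepsilon_k,\phi_k)\in U_L$. Replacing $k$ by $k+1$ multiplies the value of $s^\mu$ by $(1+\eta)^{-\chi(\mu)}$. By (2.5) and absolute convergence, the value of $w_N$ at this point is

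$$w_{N,k}=\big(X(\zeta_{k+1})-X(\zeta_k),\ X(\zeta_k)\big).$$

From (3.10) and (3.12) we get

$$\|w_{N,k}\|\le C\quad\text{and}\quad|P_0(w_{N,k})|\le C(2\zeta_k)^{NL/\ell}\le CQ^{-NL/\ell}. \tag{3.15}$$

We now verify the strict inequalities in (3.5). Let $1\le i\le d$. The series $P_i(\Delta y,y)\in\mathcal C_\ell$ differs from $P_i(w)>0$ by terms of order greater than $M$. By (3.6), it has the form $s_3^j(c+s_3h)$, where $c$ is a positive germ, $h\in\mathcal C_\ell$, and $j+1\le\ell(M-1)$.

For large $L$, at the points under consideration, we have $|h|\le C$ and $s_3\le\phi^{L/\ell-1}$, while $c$ is bounded below by a fixed power of $\phi$, by (2.1). Hence $c+s_3h\ge s_3$. The value of $P_i(\Delta y,y)$ is then at least $s_3^{j+1}\ge\eta^{M-1}$. By (3.9), $w_{N,k}$ lies within $C\eta^M$ of the value of $(\Delta y,y)$. As polynomials are Lipschitz on bounded sets, it follows that, for large $L$,

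$$P_i(w_{N,k})\ge\eta^{M-1}-C\eta^M\ge k^{-M}. \tag{3.16}$$

Consider the closed semialgebraic set

$$\Omega=\big\{(\tau,\varepsilon,\phi,e,x)\mid\tau\ge1,\ \ \varepsilon,\phi\in[1/\tau,1],\ \ P_i\ge\tau^{-M}\text{ for }1\le i\le d\big\}.$$

By (3.16), it contains $(k,\varepsilon_k,\phi_k,w_{N,k})$. By (3.5), the continuous function $\|x+e-\Phi(\varepsilon,\phi,x)\|$ vanishes on $\Omega$ wherever $P_0$ does. The Łojasiewicz inequality and (3.15) give

$$\|X(\zeta_{k+1})-\Phi(\varepsilon_k,\phi_k,X(\zeta_k))\|^b\le CK^{b'}Q^{-NL/\ell},$$

where $b$ and $b'$ do not depend on $L$ or $N$. Since $N\ge Q$, we have $K\le Q^{3N}$. Therefore, for large $L$,

$$\|X(\zeta_{k+1})-\Phi(\varepsilon_k,\phi_k,X(\zeta_k))\|\le Q^{-6N}. \tag{3.17}$$

*Step 6: Conclusion.* For large $L$, (3.2) holds on $U_L$, and $\phi_k^\nu\ge(3Q^{2Q})^{-\nu/L}\ge Q^{-Q}$ for $K\le k\le3K$. By (3.17), the numbers $\delta_k=\|z_k-X(\zeta_k)\|$ satisfy

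$$\delta_{k+1}\le(1-Q^{-Q})\delta_k+Q^{-6N}\quad\text{and}\quad\delta_K\le\|z\|+C.$$

Hence, for $2K\le k\le3K$,

$$\delta_k\le e^{-NQ^Q}(\|z\|+C)+2KQ^{-6N}\le C(1+\|z\|)Q^{-3N}. \tag{3.18}$$

Let $Y(\zeta)=\sum_{j\le N}b_j\zeta^j$. By (3.13), $\|X(\zeta_k)-Y(\zeta_k)\|\le C(2Q^{-2})^N$. Combining this with (3.18), (3.14), and Lemma 2.1, we obtain

$$\|\bar z_{L,N}-x_0\|\le C(1+\|z\|)(25Q)^N(2Q^{-2})^N=C(1+\|z\|)(50/L^3)^N.$$

This implies (1.6) for large $L$. It remains to take for $L_0$ a large multiple of $\ell$. $\square$

**Corollary 3.2** *Let the hypotheses of Theorem 3.1 hold, fix $z\in\mathcal H$, and allow $t$ evaluations of $\Phi$.*

(i) *If $L$ is a fixed multiple of $L_0$ and $N=\lfloor t/(2Q^{2Q})\rfloor$, then $\|\bar z_{L,N}-x_0\|=O(e^{-ct})$ for some $c>0$.*

(ii) *Let $\psi\colon\mathbb N\to\,]0,+\infty[$ satisfy $\psi(t)/t\to0$. There is a choice of $L$ and $N$, depending only on $\psi$ and $t$, for which $\|\bar z_{L,N}-x_0\|=O(e^{-\psi(t)})$.*

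*Proof.* The scheme uses $2Q^{2Q}N$ evaluations, which gives (i). For (ii), set $N=\max\{Q,\lceil\psi(t)\rceil\}$ and let $L$ be the largest factorial such that $2Q^{2Q}N\le t$. Then $L\to+\infty$, so $L$ is eventually a multiple of $L_0$ and $L^{-N}\le e^{-\psi(t)}$. $\square$

For example, one method achieves the rate $\exp(-t/\log\log t)$ for every such $\Phi$. Only the constant in the $O$ depends on the problem.

**Remark 3.3 (inexact evaluations)** Suppose that each evaluation of $\Phi$ carries an error of norm at most $\delta$. Then each $z_k$ moves by at most $2K\delta$. By Lemma 2.1, the output moves by at most $2K(25Q)^N\delta$, which is at most $L^{13N}\delta$ when $L\ge50$. Thus the required number of correct digits is a fixed multiple of the number guaranteed by (1.6).

The next corollary concerns the iteration of Halpern [13]. It applies to Douglas–Rachford, forward-backward, and cyclic projection operators built from semialgebraic data.

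**Corollary 3.4** *Let $T\colon\mathcal H\to\mathcal H$ be semialgebraic and nonexpansive, with $\operatorname{Fix}T\ne\varnothing$, and let $u\in\mathcal H$. Then the conclusions of Theorem 3.1 and Corollary 3.2 hold for the iteration $z_{k+1}=\varepsilon_ku+(1-\varepsilon_k)Tz_k$, with $x_0=P_{\operatorname{Fix}T}u$.*

*Proof.* Take $\Phi(\varepsilon,\phi,x)=\varepsilon u+(1-\varepsilon)Tx$. Its fixed point converges to $P_{\operatorname{Fix}T}u$ as $\varepsilon\downarrow0$, by Browder's theorem [8]. $\square$

## 4 The case of m operators

**Theorem 4.1** *Let Assumption 1.1 hold, and define $\bar z_{L,N}$ by (1.3)–(1.5). Consider the following three situations.*

(i) *$S$ is maximal monotone, $Z=\operatorname{zer}S\ne\varnothing$, and $x_0$ is the solution to (1.1).*

(ii) *$A_i=\partial f_i$ and $B=\partial g$, where $f_i,g\in\Gamma_0(\mathcal H)$. The function $F=f_1+\cdots+f_m+g$ is proper and has a minimizer, and $x_0$ is the solution to (1.1) with $Z=\operatorname{Argmin}F$.*

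(iii) *$\operatorname{zer}S\ne\varnothing$, and $\phi_k$ is replaced by $\varepsilon_k$ in (1.3). Here $x_0=\lim_{\varepsilon\downarrow0}x_{\varepsilon,\varepsilon}$; this limit exists and is a zero of $S$.*

*In each of them, there exists $L_0$ such that (1.6) holds for every positive multiple $L$ of $L_0$, and the conclusions of Corollary 3.2 hold.*

*Proof.* Since $\operatorname{dom}V=\mathcal H$, the operator $B+\varepsilon V$ is maximal monotone. The map $\Phi$ of (1.3) is semialgebraic. It is $(1+\gamma\varepsilon\phi/m)^{-1}$-Lipschitz in $x$, and its fixed point is the solution to (1.2).

The map $(\lambda,\varepsilon,x)\mapsto J_{\lambda(B+\varepsilon V)}x$ is locally bounded. Indeed, it is nonexpansive in $x$ and sends $y+\lambda(u+\varepsilon v)$ to $y$ when $u\in By$ and $v\in Vy$. Its graph is closed over $\lambda,\varepsilon>0$, because $B$ and $V$ have closed graphs and $V$ is bounded on bounded sets. Hence it is continuous. The same is true of $(\phi,x)\mapsto J_{\phi A_i}x$, and so of $\Phi$. It remains to check (3.1).

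Write $x=x_{\varepsilon,\phi}$ and $a_i={}^\phi A_ix\in A_i(x-\phi a_i)$. Choose $v\in Vx$ such that $-\sum_ia_i-\varepsilon v\in Bx$. If $u_i\in A_iy$ and $u\in By$, adding the $m+1$ monotonicity inequalities gives

$$\Big\langle x-y\ \Big|\ \varepsilon v+u+\sum_{i=1}^mu_i\Big\rangle\le\phi\sum_{i=1}^m\langle a_i\mid u_i-a_i\rangle\le\frac\phi4\sum_{i=1}^m\|u_i\|^2. \tag{4.1}$$

This is the computation behind [9, Eq. (2.31)].

Set $M=S$ in case (i) and $M=\partial F$ in case (ii). Then $M$ is maximal monotone and $\operatorname{zer}M=Z$. By [9, Theorem 2.4], applied to the constant family $M$, problem (1.1) has a unique solution $x_0$, the operator $M+\varepsilon V$ has a unique zero $y_\varepsilon$, and $y_\varepsilon\to x_0$ as $\varepsilon\downarrow0$. Fix $\varepsilon$, and choose $v_\varepsilon\in Vy_\varepsilon$ with $-\varepsilon v_\varepsilon\in My_\varepsilon$. In these two cases it suffices to show that $x\to y_\varepsilon$ as $\phi\downarrow0$.

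(i): Write $-\varepsilon v_\varepsilon=u+\sum_iu_i$, where $u\in By_\varepsilon$ and $u_i\in A_iy_\varepsilon$. Then (4.1) yields $\varepsilon\gamma\|x-y_\varepsilon\|^2\le\phi\sum_i\|u_i\|^2/4$.

(ii): Set $F_\phi=\sum_i{}^\phi f_i+g$. We have $-\varepsilon v\in\partial F_\phi(x)$ and $F_\phi\le F$. The strong monotonicity of $V$ therefore gives

$$F_\phi(x)+\varepsilon\langle x-y_\varepsilon\mid v_\varepsilon\rangle+\varepsilon\gamma\|x-y_\varepsilon\|^2\le F(y_\varepsilon). \tag{4.2}$$

Since $F_\phi\ge F_1$ and $F_1$ has an affine minorant, $x$ remains bounded as $\phi\downarrow0$. Let $\bar x$ be a cluster point. The lower semicontinuous functions $F_\phi$ increase to $F$, so (4.2) holds with $F$ and $\bar x$ in place of $F_\phi$ and $x$. As $-\varepsilon v_\varepsilon\in\partial F(y_\varepsilon)$, this forces $\bar x=y_\varepsilon$.

(iii): Take $\phi=\varepsilon$, $y\in\operatorname{zer}S$, and $u+\sum_iu_i=0$ in (4.1). For a fixed $v'\in Vy$, we obtain

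$$\gamma\|x-y\|^2+\langle x-y\mid v'\rangle+\sum_{i=1}^m\langle a_i\mid a_i-u_i\rangle\le0.$$

Thus $x$, the $a_i$, and $v$ remain bounded as $\varepsilon\downarrow0$. Bounded semialgebraic functions of one variable have one-sided limits, so $x\to x_0$ and $a_i\to\bar a_i$. The graphs being closed, $\bar a_i\in A_ix_0$ and $-\sum_i\bar a_i\in Bx_0$. Hence $x_0\in\operatorname{zer}S$, and Theorem 3.1 applies to $(\varepsilon,\phi,x)\mapsto\Phi(\varepsilon,\varepsilon,x)$. $\square$

Case (ii) covers convex functions with semialgebraic epigraphs. It does not require the existence of multipliers, as the following instance illustrates.

**Corollary 4.2** *Let $\mathcal H$ be a space of real symmetric matrices with the Frobenius norm, and let $\mathcal S_+$ be its positive semidefinite cone. Let $\mathcal A$ be an affine subspace and let $c\in\mathcal H$. Suppose that $\langle c\mid\cdot\rangle$ attains its minimum over $\mathcal A\cap\mathcal S_+$, and let $x_0$ be the minimizer of least norm. Then the conclusions of Theorem 4.1 hold for the iteration*

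$$z_{k+1}=P_{\mathcal A}\Big(\frac{P_{\mathcal S_+}z_k-\phi_kc}{1+\varepsilon_k\phi_k}\Big).$$

*Proof.* Apply Theorem 4.1(ii) with $m=1$ and $V=\mathrm{Id}$. Let $f_1$ be the indicator function of $\mathcal S_+$, and let $g$ be the sum of $\langle c\mid\cdot\rangle$ and the indicator function of $\mathcal A$. $\square$

Neither strict feasibility nor strict complementarity is needed here, and the program may have a positive duality gap.

## 5 Lower bounds

A *fixed scheme of length $t$* starts from a given point and makes at most $t$ evaluations of resolvents $J_{\lambda A_i}$ or $J_{\lambda B+\mu V}$, each at a linear combination of the vectors already available. It returns a linear combination of these vectors. The order of the evaluations and all scalars are chosen independently of the operators. The methods of Section 4 are of this type.

**Proposition 5.1** *Let $\mathcal H=\mathbb R$, $B=0$, and $V=\mathrm{Id}$. For each $t\geq1$, let $\bar z_t$ be the output of a fixed scheme of length $t$.*

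(i) *There exist $\sigma,\tau\in[1,2]$ such that, for $m=2$, $A_1x=\sigma x$, and $A_2x=\tau x-1$, we have $\limsup_t|\bar z_t-x_0|^{1/t}>0$.*

(ii) *Let $(\rho_t)$ be a sequence of positive numbers tending to $0$. There exists a nondecreasing $1$-Lipschitz function $A_1$ with a zero such that, for $m=1$, we have $\sup_t|\bar z_t-x_0|/\rho_t=+\infty$.*

*Proof.* (i): Let $(\lambda_j)$ be the parameters used by the $t$th scheme in its evaluations of resolvents of $A_1$, and set $d_t(\sigma)=\prod_j(1+\lambda_j\sigma)$. The functions

$$\tau\mapsto\log\frac{1+2\lambda}{|1-\lambda\tau|}$$

are nonnegative on $[1,2]$, and their integrals are bounded uniformly in $\lambda>0$. By Fatou's lemma, there are $\tau\in[1,2]$ and $C>0$ such that

$$|d_t(-\tau)|\ge C^{-t}d_t(2)\quad\text{for infinitely many }t. \tag{5.1}$$

Fix this $\tau$. By induction on the evaluations, $d_t(\sigma)\bar z_t$ is a polynomial in $\sigma$ of degree at most $t$. Since $x_0=1/(\sigma+\tau)$, the function

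$$p_t(\sigma)=(\sigma+\tau)d_t(\sigma)(\bar z_t-x_0)$$

is a polynomial of degree at most $t+1$, with $p_t(-\tau)=-d_t(-\tau)$.

Suppose that $|\bar z_t-x_0|^{1/t}\to0$ for every $\sigma\in[1,2]$, and let $\delta>0$. For large $t$, we have $|p_t|\le4\delta^td_t(2)$ on a subset of $[1,2]$ of measure at least $1/2$. The Remez inequality states that $\sup_I|p|\le(4|I|/|I'|)^{\deg p}\sup_{I'}|p|$ for a subset $I'$ of positive measure of an interval $I$. With $I=[-2,2]$, it gives $|d_t(-\tau)|\le4\cdot32^{t+1}\delta^td_t(2)$. For small $\delta$, this contradicts (5.1).

(ii): Let $\mathcal F$ be the set of nondecreasing $1$-Lipschitz functions that have a zero in $[0,1]$. It is compact and metrizable for locally uniform convergence, and each $\bar z_t$ is a continuous function of $A_1\in\mathcal F$. If the assertion fails, $\mathcal F$ is the union over $C\in\mathbb N$ of the closed sets on which

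$$|\bar z_t-\bar z_{t'}|\le C(\rho_t+\rho_{t'})\quad\text{for all }t,t'.$$

By Baire's theorem, one of these sets has nonempty interior. On this interior, $x_0$ is a uniform limit of continuous functions, hence continuous.

On the other hand, every $A\in\mathcal F$ is the limit as $\delta\downarrow0$ of $A^\delta=\operatorname{sign}(A)\max\{|A|-\delta,0\}\in\mathcal F$, and $A^\delta$ vanishes on a nondegenerate interval $I\subset[0,1]$. For each $\xi\in I$ and $\lambda\in\,]0,1[$, the function $(1-\lambda)A^\delta+\lambda(\mathrm{Id}-\xi)\in\mathcal F$ has $\xi$ as its only zero, and it tends to $A^\delta$ as $\lambda\downarrow0$. Thus $x_0$ is discontinuous on a dense subset of $\mathcal F$, a contradiction. $\square$

Hence the linear rate of Theorem 4.1 cannot be made superlinear, and semialgebraicity cannot simply be omitted. We leave open whether a single sequence of fixed schemes, with no problem-dependent parameter, converges linearly on all semialgebraic problems. By Corollary 3.2(ii), every prescribed subexponential rate is attained by such a sequence.

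## References

[1] F. Bach, On the effectiveness of Richardson extrapolation in data science, *SIAM J. Math. Data Sci.*, vol. 3, pp. 1251–1277, 2021.

[2] S. Basu and A. Mohammad-Nezhad, On the complexity of analyticity in semi-definite optimization, *Adv. in Appl. Math.*, vol. 156, art. 102670, 2024.

[3] H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan, Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study, *J. Convex Anal.*, vol. 23, pp. 237–261, 2016.

[4] T. Bewley and E. Kohlberg, The asymptotic theory of stochastic games, *Math. Oper. Res.*, vol. 1, pp. 197–208, 1976.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[6] J. M. Borwein, G. Li, and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, *SIAM J. Optim.*, vol. 27, pp. 1–33, 2017.

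[7] R. I. Boţ and D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, *SIAM J. Numer. Anal.*, vol. 61, pp. 2813–2843, 2023.

[8] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, vol. 24, pp. 82–90, 1967.

[9] P. L. Combettes and S. A. Hirstoaga, Visco-penalization of the sum of two monotone operators, *Nonlinear Anal.*, vol. 69, pp. 579–591, 2008.

[10] D. Davis, D. Drusvyatskiy, and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791, 2024.

[11] A. J. Engler and A. Prestel, *Valued Fields*, Springer-Verlag, Berlin, 2005.

[12] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[13] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, vol. 73, pp. 957–961, 1967.

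[14] B. Malgrange, Sur le théorème de Maillet, *Asymptotic Anal.*, vol. 2, pp. 1–4, 1989.

[15] A. P. Morgan, A. J. Sommese, and C. W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.*, vol. 63, pp. 391–409, 1992.

[16] A. I. Neishtadt, The separation of motions in systems with rapidly rotating phase, *J. Appl. Math. Mech.*, vol. 48, pp. 133–139, 1984.

[17] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[18] A. Parusiński and G. Rond, The Abhyankar–Jung theorem, *J. Algebra*, vol. 365, pp. 29–41, 2012.
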